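# The Price of Unmatched Inputs in Pre-trained Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can use a Gaussian process prior that is pre-trained on related functions. The regret bound of Wang et al. (2024) for this approach assumes that every training function was evaluated at every input. We study training data that come in several datasets, each covering part of a finite domain, so that some pairs of inputs are never observed together. These pairs define a graph, and we measure their cost by a spectral parameter $\iota$ of that graph, a block version of the inertia bound.

For priors of rank $d$, any budget of more than $\iota d$ evaluations drives the simple regret to zero as the noise vanishes and the training data grow. For every fixed overlap pattern, the constant $\iota$ is optimal as $d\to\infty$, even with unlimited training data and exact evaluations. For test functions in the unit ball of the kernel's Hilbert space, at a known noise level $\sigma$, the minimax regret after $T$ evaluations is $\sigma\sqrt{\iota d/T}$ up to logarithmic factors, once $d$, $T$ and the training data are large. The parameter $\iota$ can be arbitrarily smaller than the number of datasets needed to cover the domain. It can also be arbitrarily large when every three inputs contain a jointly observed pair.

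## 1 Introduction

Bayesian optimization (BO) is a standard tool for tuning expensive systems, and its efficiency depends on the prior. HyperBO (Wang et al., 2024) learns a Gaussian process (GP) prior from past evaluations of related functions. Its analysis gives near-zero regret on a finite domain when all training functions were evaluated on all inputs.

Training data rarely have this form, because different studies use different inputs. Wang et al. handle this by averaging a loss over several "matching-input" datasets (their §5.2.4), and they suggest pre-training on the union of the search spaces (their §8.2). They leave open what regret is achievable when the inputs differ across training functions (their §6.2.2).

The difficulty does not disappear with more data. If two inputs never occur in the same dataset, their covariance is never measured. There are two natural guesses for the resulting slowdown. One is the number of datasets needed to cover the domain, since each dataset can be optimized separately. The other is the largest number of inputs of which no two occur together, since nothing links such inputs directly.

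Both guesses are wrong by unbounded factors. The correct quantity is the *inertia ratio* $\iota$, defined in §5. Our contributions are as follows.

1. **A lower bound with the exact constant.** Fix any overlap pattern and any $\tau<\iota$, and let $d$ be large. On a domain of size $M$ polynomial in $d$, every learner with $\tau d$ evaluations has expected regret at least about $\log(\iota/\tau)/\sqrt{2\log M}$ under some prior of rank at most $d$. This holds without noise and with unlimited training data (Theorem 5).
2. **A regret bound for every overlap pattern.** With known noise and polynomially many training functions, one algorithm satisfies an information-gain bound for every kernel on a finite domain (Theorem 4). For rank $d$ and $T>\iota d$, the bound vanishes with the noise, which matches Theorem 5.
3. **Lower bounds at fixed noise.** For test functions of bounded norm and large $d$ and $T$, the rate $\sigma\sqrt{\iota d/T}$ is optimal up to logarithms (Theorem 7). For test functions drawn from the prior, we construct well-connected overlap patterns on which no fixed polynomial budget suffices (Proposition 8).
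4. **Values of $\iota$.** We determine $\iota$ for natural patterns and separate it from both guesses (Proposition 3).

We review related work in §2, give background in §3 and state the problem in §4. The inertia ratio is introduced in §5 and the regret bounds are in §6. We discuss limitations in §7 and conclude in §8. Proofs are in the appendices.

## 2 Literature Review

Wang et al. (2018, 2024) bound the regret of BO with an estimated GP prior when the training inputs match. Simchowitz et al. (2021) learn a Gaussian bandit prior from uniformly sampled pairs of arms, so every covariance is eventually measured. Fan et al. (2024) transfer across search spaces through the parameters of stationary kernels. Hvarfner et al. (2026) show that non-overlapping inputs weaken the inference of correlations between tasks. In our setting the kernel is unstructured, and some of its entries are not identifiable at any sample size. We know of no earlier characterization of regret in this setting.

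In online learning with feedback graphs, an independence number governs the minimax regret (Alon et al., 2015). This is the analogue of the second guess above. Our graph restricts the training data rather than the feedback, and the analogy fails.

The kernels consistent with the data are the positive semidefinite completions of a partial matrix (Grone et al., 1984). Their ranks are studied through the Gram dimension (Laurent and Varvitsiotis, 2014) and through maximum likelihood thresholds (Gross and Sullivant, 2018; Blekherman and Sinn, 2019). The weak maximum likelihood threshold is the closest notion to ours. It asks when a low-rank matrix can have a positive definite completion. Such a completion does not itself give a regret lower bound, because a learner who knows the rank can rule it out.

The inertia bound is due to Cvetković (1971), and Elphick and Wocjan (2017) used the ratio of positive to negative eigenvalues to bound the chromatic number. Our $\iota$ is their ratio, optimized over weights and blow-ups of the graph. The extremal matrices in Proposition 3(b,c) are known, the latter from Huang et al. (2020). Proposition 3(d) extends a fourth-moment argument of Kwan and Wigderson (2024) to block matrices. Proposition 8 uses the nearly orthogonal vectors of Alon and Szegedy (1999).

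Our algorithm combines maximum-variance sampling (Vakili et al., 2021) with minimax linear prediction (Verdú and Poor, 1984).

## 3 Background

Let $A\succeq0$ be a kernel on a finite set, and let $S=(x_1,\dots,x_T)$ be a sequence of inputs, with repeats allowed. Write $S_t$ for its first $t$ terms and $A_S$ for its Gram matrix. Under noise variance $\sigma^2>0$, the linear predictor of $f(x)$ with coefficients $c$ has mean squared error
$$\mathcal E_S(A,x,c)=A_{xx}-2c^\top A_{Sx}+c^\top(A_S+\sigma^2I)c .$$
The posterior variance is $v_S(A,x)=\min_c\mathcal E_S(A,x,c)$. It is concave and nondecreasing in $A$, and it does not increase when $S$ is extended. Taking successive Schur complements gives
$$\log\det(I+\sigma^{-2}A_S)=\sum_{t=1}^T\log\bigl(1+\sigma^{-2}v_{S_{t-1}}(A,x_t)\bigr).\tag{1}$$
The maximum information gain of a kernel $K$ is $\rho_n=\max_{|S|=n}\frac12\log\det(I+\sigma^{-2}K_S)$ (Srinivas et al., 2010).

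## 4 Problem Formulation

A **design** is a finite set $V$ of regions together with subsets $V_1,\dots,V_Q$ that cover $V$. A **domain** for the design is a set $\mathcal X$ of $M$ inputs, each assigned to one region. A region may hold any number of inputs, including none. Dataset $q$ covers the set $\mathcal X_q$ of inputs whose region lies in $V_q$.

Two regions, or two inputs, are **co-observed** if some dataset covers both. The graph $H$ on $V$ joins the pairs of regions that are not co-observed. Matching inputs correspond to a graph with no edges.

**Assumption 1.** There are an unknown mean $\mu$ and an unknown kernel $K$ on $\mathcal X$ with $K_{xx}\le1$. Dataset $q$ consists of $N$ training functions, each evaluated once at every input of $\mathcal X_q$. All training functions and the test function $f$ are independent draws from $\mathcal{GP}(\mu,K)$.

**Assumption 2.** Every evaluation carries independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in[0,1]$ is known.

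*Metrics.* A learner knows the design and the domain, and it may be randomized. It sees the training data, makes $T$ adaptive evaluations of $f$ and recommends any input $\hat x$. Its simple regret is $R_T=\max_xf(x)-f(\hat x)$.

We also consider the **bounded-norm setting**. There the training data are unchanged, but $f$ is a fixed function $\mu+K^{1/2}w$ with $\|w\|\le1$.

*Notation.* The rank of a prior is the rank of $K$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\omega(H)$ and $\chi_f(H)$ for the clique number and the fractional chromatic number.

The projective rank $\xi$ of $H$ (Mančinska and Roberson, 2016) is the infimum of $D/s$ over assignments of $s$-dimensional subspaces of $\mathbb R^D$ to regions, with adjacent regions receiving orthogonal subspaces. Coordinate subspaces show that $\xi\le\chi_f(H)\le Q$.

**Example 4.1.** A model has $\ell$ binary switches and some further hyperparameters. A region is a setting of the switches. Each past study varied $2s<\ell$ switches and fixed the others, and there is one study for every such choice. Two regions are then co-observed exactly when they differ in at most $2s$ switches.

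## 5 The Inertia Ratio of a Design

Call a symmetric matrix **labelled** if each of its indices carries a region. Several indices may carry the same region. Call a labelled matrix **invisible** if it vanishes on all co-observed pairs, which include the diagonal.

Two kernels with an invisible difference generate identically distributed training data, so no pre-training loss can tell which one is true. Let $n_{\le0}(E)$ count the nonpositive eigenvalues of $E$. The **inertia ratio** is
$$\iota=\sup\Bigl\{\frac{n}{n_{\le0}(E)}\;:\;n\ge1,\ E\in\mathbb R^{n\times n}\text{ invisible}\Bigr\}.$$
It depends only on $H$. The next two lemmas show that it measures how far an invisible change can stretch the spectrum of a kernel.

**Lemma 1.** *Let $A,B\succeq0$ be $T\times T$ matrices with the same labels, and suppose $|A_{ij}-B_{ij}|\le\beta$ on co-observed pairs. Then for every $j\le T$,*
$$\lambda_j(A)\le T^2\bigl(\lambda_{\lceil j/\iota\rceil}(B)+T\beta\bigr).$$
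*In particular, $\operatorname{rank}A\le\iota\operatorname{rank}B$ when $\beta=0$.*

**Lemma 2.** *For every $\tau<\iota$ there are labelled $n\times n$ matrices $A\succeq0$ and $B\succ0$ with unit diagonals such that $B-A$ is invisible and $n/\operatorname{rank}A>\tau$.*

**Proposition 3.**

*(a) Every design satisfies $\omega(H)\le\iota\le\chi_f(H)\le Q$.*

*(b) Suppose there is one region for each set of $s\le Q/2$ datasets, covered by exactly those datasets. Then $\iota=Q/s$.*

*(c) In Example 4.1, $\iota$ equals the sphere-packing bound $2^\ell\big/\sum_{i=0}^{s}\binom\ell i$.*

*(d) If any two distinct regions have at most $\kappa$ common neighbours in $H$, then $\iota\le4(\kappa+1)$.*

The proofs are in Appendix A. Parts (c) and (d) refute the two guesses of §1.

First, take $\ell=3s$ in (c). The pairwise distances among three points of the cube sum to at most $2\ell$, so any three regions contain a co-observed pair. Thus $\omega(H)=2$, yet $\iota\ge2^{0.08\ell}$.

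Second, there are arbitrarily large graphs with no four-cycle and with independence number at most $4|V|^{3/4}$ (see Kwan and Wigderson, 2024). Take the independent sets of such a graph as the datasets. At least $|V|^{1/4}/4$ datasets are needed to cover the regions, yet $\iota\le8$.

## 6 Bayesian Optimization with Partially Overlapping Datasets

### 6.1 An Algorithm and Its Regret Bound

The algorithm keeps every kernel that is consistent with the data. It needs to know neither $\iota$ nor the rank.

> **Algorithm 1.** Set $\alpha=\sigma^2/(2T^5)$.
>
> 1. For each input $x$, let $\hat\mu(x)$ be its sample mean in one dataset that covers it. For each co-observed pair, let $\hat K_{xy}$ be the sample covariance in one dataset that covers both, minus $\sigma^2$ if $x=y$.
> 2. Let $\mathcal C$ be the set of $A\succeq0$ with $A_{xx}\le1$ and $|A_{xy}-\hat K_{xy}|\le\alpha$ on co-observed pairs. If $\mathcal C$ is empty, recommend any input.
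> 3. For $t=1,\dots,T$, choose $(x_t,A^{(t)})$ to maximize $v_{S_{t-1}}(A,x)$ over $\mathcal X\times\mathcal C$. Evaluate $f$ at $x_t$.
> 4. For each $x$, choose $c_x$ to minimize $\max_{A\in\mathcal C}\mathcal E_S(A,x,c)$.
> 5. With $y_S$ the vector of observations, recommend a maximizer of $\hat f(x)=\hat\mu(x)+c_x^\top(y_S-\hat\mu_S)$.

For each $x$, the optimization problems in steps 3 and 4 are convex programs.

**Theorem 4.** *Let $\sigma>0$, $\delta\in(0,1)$ and $N\ge C_0T^{10}\sigma^{-4}\log(2M/\delta)$, where $C_0$ is an absolute constant. Put $\Gamma=\min\{\iota\rho_{T^4},\ \xi\rho_T\}$. Under Assumptions 1 and 2, and also in the bounded-norm setting, Algorithm 1 satisfies with probability at least $1-\delta$*
$$R_T\le2\sigma\Bigl(2+\sqrt{2\log(4M/\delta)}\Bigr)\sqrt{e^{(1+2\Gamma)/T}-1}.$$

The proof is in Appendix B. When $T\ge1+\Gamma$, the bound has order $\sigma\sqrt{(1+\Gamma)\log(2M/\delta)/T}$. The term $\xi\rho_T$ is the useful one for slowly decaying spectra.

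If $K$ has rank at most $d$, then $2\rho_{T^4}\le d\log(1+T^4/\sigma^2)$. This has two consequences, with probability at least $1-\delta$:
$$R_T=O\Bigl(T^2\,\sigma^{1-\iota d/T}\sqrt{\log(2M/\delta)}\Bigr)\qquad\text{if }T>\iota d,\tag{2}$$
$$R_T=O\Bigl(\sigma\sqrt{\iota d\,\log(2T/\sigma)\log(2M/\delta)/T}\Bigr)\qquad\text{if }T\ge\iota d\log(1+T^4/\sigma^2).\tag{3}$$

### 6.2 Lower Bounds on the Regret

By (2), any budget above $\iota d$ gives near-zero regret when the noise is small. Our main result is that the constant cannot be lowered, for any design.

**Theorem 5.** *Fix a design, $0<\tau<\iota$ and $\epsilon>0$. There is a constant $C$, depending on all three, such that for every sufficiently large $d$ some domain with $M\le d^C$ inputs has the following property. For every $N$, every $\sigma\ge0$ and every learner with $T\le\tau d$, there is a prior with zero mean, unit variances and rank at most $d$ under which*
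$$\mathbb E R_T\ \ge\ \frac{\log(\iota/\tau)-\epsilon}{\sqrt{2\log M}} .$$
*This remains true if the learner is given the exact marginal of the prior on every $\mathcal X_q$.*

The proof is in Appendix C. It takes the matrices of Lemma 2 and uses the covariance
$$A\otimes(I-\Pi)+B\otimes\Pi,$$
where $\Pi$ projects onto a random subspace holding a small fraction of the dimensions of $\mathbb R^p$. The rank is close to $p\operatorname{rank}A$, and the training data do not depend on $\Pi$. Because $\Pi$ is unknown, a sample has $np$ degrees of freedom from the learner's point of view.

The domain has $n$ blocks. We show that a learner must spend almost $p$ evaluations in a block before it can find a top value there, or even predict that the block contains one. It can therefore search only about a fraction $\tau/\iota$ of the blocks.

To summarize the noise-free case, let $T^\star(d)$ be the least budget $T$ with the following property. On every domain for the design and for every $\epsilon>0$, some $N$ and some learner achieve $\Pr[R_T>\epsilon]\le\epsilon$ for all priors of rank at most $d$.

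**Corollary 6.** *For every design, $T^\star(d)\le\lfloor\iota d\rfloor+1$ and $T^\star(d)/d\to\iota$ as $d\to\infty$.*

For the upper bound, add a small amount of artificial noise and apply (2). For the lower bound, use Theorem 5. On a fixed domain, $\mathbb ER_T^2$ is bounded over centered priors, so regret that vanishes in probability also vanishes in expectation.

With matching inputs $\iota=1$, so $\iota$ is the exact asymptotic slowdown. The same parameter appears at a fixed noise level.

**Theorem 7.** *Fix a design and $\sigma\in(0,1]$. For every sufficiently large $d$ there is a domain with $M\le\iota d$ inputs such that the following holds for all sufficiently large $T$ and every $N$. In the bounded-norm setting, for every learner there are a prior of rank at most $d$ and a test function for which*
$$\Pr\Bigl[R_T\ge\tfrac15\,\sigma\sqrt{\iota d/T}\Bigr]\ge\tfrac12 .$$

This matches (3) up to logarithmic factors, and the constants in both bounds are absolute. The proof is in Appendix D.

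### 6.3 Case Study: Well-connected Designs with Uninformative Data

The next example has a test function drawn from the prior, any noise level and a regret that grows with the domain.

**Proposition 8.** *For every integer $C\ge3$ there is an integer $w$ such that, for all large $d$, some design and some domain with $M=d^C$ inputs have two properties.*

1. *Any $w+1$ inputs contain a co-observed pair.*
2. *For all $N$ and $\sigma$, every learner with $T\le\sqrt M$ has $\mathbb ER_T\ge\frac13\sqrt{\log M}$ under some centered prior with unit variances and rank at most $d$.*

With matching inputs, fixed $\sigma>0$ and enough training data, (3) gives vanishing regret at $T=\lfloor\sqrt M\rfloor$. Bounded $\omega(H)$ therefore does not guarantee any budget of the form $g(\omega(H))\cdot\mathrm{poly}(d,\log M)$. The proof is in Appendix D.

## 7 Discussion

*Fixed noise with a random test function.* We have not determined the minimax rate in this regime for a general design. The exponent $C$ in Theorem 5 depends on the design and on the conditioning of $B$, and $\log M$ may exceed $\iota$. The theorem gives the exact constant in the budget, but it does not exclude bounds that replace $\iota$ by a smaller parameter at the cost of powers of $\log M$. Theorem 7 excludes such bounds in the bounded-norm setting.

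*Number of training functions.* We did not optimize the polynomial in Theorem 4. The lower bounds hold for every $N$.

*Computing the inertia ratio.* The definition allows blocks of any size. We do not know whether the supremum is always attained or whether $\iota$ is computable.

## 8 Conclusion

When training datasets overlap only partly, pre-training identifies a set of kernels. For priors of large finite rank and vanishing noise, this ambiguity multiplies the required number of evaluations by exactly the inertia ratio of the design. No pre-training objective, acquisition function or amount of training data can reduce this factor.

## Appendix A. Proofs for Section 5

**Proof of Lemma 1.** We first select a well-conditioned submatrix by the maximum-volume argument of Goreinov et al. (1997). Let $U\in\mathbb R^{T\times j}$ hold the top $j$ orthonormal eigenvectors of $A$. Let $J$ be a set of $j$ rows that maximizes $|\det U_J|$.

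By Cramer's rule, all entries of $UU_J^{-1}$ lie in $[-1,1]$. Hence $\|U_J^{-1}\|=\|UU_J^{-1}\|\le T$, and
$$A_J\succeq\lambda_j(A)\,U_JU_J^\top\succeq T^{-2}\lambda_j(A)I .$$

Let $E$ be $A_J-B_J$ with its co-observed entries set to zero. Then $\|A_J-B_J-E\|\le T\beta$. Since $E$ is invisible, its quadratic form is nonpositive on a subspace of dimension $\lceil j/\iota\rceil$. Every unit vector $z$ in that subspace satisfies $z^\top B_Jz\ge T^{-2}\lambda_j(A)-T\beta$. The Courant–Fischer theorem gives the claim. ∎

**Proof of Lemma 2.** Choose an invisible $E$ with $n/n_{\le0}(E)>\tau$. Split it into positive and negative parts, $E=E_+-E_-$, and let $P$ project onto its nonpositive eigenspaces.

Then $A=E_-+P$ has rank $n_{\le0}(E)$, and $B=E_++P$ is positive definite. Their difference is $E$, so they share a positive diagonal. A common diagonal rescaling makes it the unit diagonal. ∎

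**Proof of Proposition 3.** (a) On a clique of $H$, the matrix $I-\mathbf 1\mathbf 1^\top$ is invisible and has one nonpositive eigenvalue. This gives $\iota\ge\omega(H)$.

For any labelling of $n$ indices, some independent set of $H$ carries at least $n/\chi_f(H)$ of them. An invisible matrix vanishes on these indices, so interlacing gives $n_{\le0}\ge n/\chi_f(H)$. The sets $V_q$ are independent and cover $V$, so $\chi_f(H)\le Q$.

(b) Giving each dataset weight $1/s$ shows $\chi_f(H)\le Q/s$. The graph $H$ is a Kneser graph. Its adjacency matrix has $\binom{Q-1}{s-1}$ eigenvalues of one sign and $\binom{Q-1}{s}$ of the other (see Elphick and Wocjan, 2017, §3.1). Hence $\iota\ge\binom Qs/\binom{Q-1}{s-1}=Q/s$.

(c) Put $b=\sum_{i\le s}\binom\ell i$. Hamming balls of radius $s$ are independent in $H$, and every region lies in $b$ of them. Thus $\chi_f(H)\le2^\ell/b$.

In the proof of their Theorem 1.1, Huang et al. (2020) construct a symmetric matrix indexed by $\{0,1\}^\ell$ that vanishes at distances at most $2s$. After a possible change of sign, it has exactly $b$ nonpositive eigenvalues. Thus $\iota\ge2^\ell/b$.

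(d) Let $E\ne0$ be invisible, with $n_+$ positive and $n_-$ negative eigenvalues. Its ratio is at most $1+n_+/n_-$. A nonsingular principal submatrix of the same rank has the same $n_\pm$, so we may assume that $E$ is nonsingular.

We use a norm-minimization step from operator scaling (cf. Gurvits, 2004). Partition the indices by region. Consider the closure of the set of matrices $D^\top ED$, where $D$ is block diagonal and $\det D=1$. All its members are invisible and have the determinant of $E$, so by continuity they have the inertia of $E$. Let $X$ be a member of least Frobenius norm.

For a symmetric, traceless, block diagonal $Z$, the derivative of $\|e^{tZ}Xe^{tZ}\|_F^2$ at $t=0$ is $4\operatorname{tr}(ZX^2)$, and it must vanish. After rescaling $X$, every diagonal block of $X^2$ is therefore an identity matrix.

For distinct regions $i,j$, the block $(X^2)_{ij}=\sum_lX_{il}X_{lj}$ has at most $\kappa$ nonzero terms. Consequently
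$$\operatorname{tr}X^4\le n+\kappa\sum_l\sum_{i,j}\|X_{il}X_{lj}\|_F^2=n+\kappa\sum_l\operatorname{tr}\bigl[((X^2)_{ll})^2\bigr]=(1+\kappa)n .$$
Since $\operatorname{tr}X^2=n$, Hölder's inequality gives $\sum_j|\lambda_j(X)|\ge n/\sqrt{1+\kappa}$. Since $\operatorname{tr}X=0$, the negative eigenvalues contribute half of this sum, so the sum is at most $2\sqrt{n_-n}$. Hence $n/n_-\le4(1+\kappa)$. ∎

## Appendix B. Proof of Theorem 4

By Bernstein's inequality and a union bound, all estimates in step 1 have error at most $\alpha$ with probability at least $1-\delta/2$. Condition on such training data. Then $K\in\mathcal C$, and every $A\in\mathcal C$ is within $2\alpha$ of $K$ on co-observed pairs. The sequence $S$ and the vectors $c_x$ are now fixed.

Let $v=\max_{x}\max_{A\in\mathcal C}v_S(A,x)$. The set $\mathcal C$ is compact and convex, and $\mathcal E_S$ is affine in $A$ and convex in $c$. The minimax theorem therefore gives
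$$\mathcal E_S(K,x,c_x)\le v\qquad\text{for all }x.\tag{4}$$
Posterior variances do not increase along $S$, so the greedy choice gives
$$v_{S_{t-1}}(A^{(t)},x_t)\ge v\qquad\text{for all }t\le T.\tag{5}$$

*The bound through $\iota$.* Put $\bar A=\sum_tA^{(t)}$. Since $\bar A\succeq A^{(t)}$, (1) and (5) give
$$T\log(1+v/\sigma^2)\le\log\det(I+\sigma^{-2}\bar A_S).$$
Apply Lemma 1 to $\bar A_S$ and $TK_S$ with $\beta=2T\alpha$. It yields $\lambda_j(\bar A_S)\le T^3\lambda_{\lceil j/\iota\rceil}(K_S)+\sigma^2/T$. Writing $g_l=\log(1+T^3\lambda_l(K_S)/\sigma^2)$, we obtain
$$T\log(1+v/\sigma^2)\le1+\sum_{j=1}^Tg_{\lceil j/\iota\rceil}\le1+\iota\sum_{l=1}^Tg_l\le1+2\iota\rho_{T^4}.$$
The middle step holds because $g$ is nonnegative and nonincreasing, and at most $\iota l$ indices $j$ have $\lceil j/\iota\rceil\le l$. The last step uses the sequence that repeats each term of $S$ exactly $T^3$ times.

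*The bound through $\xi$.* Take an admissible assignment of $s$-dimensional subspaces of $\mathbb R^D$. Let $U_t\in\mathbb R^{D\times s}$ be an orthonormal basis of the subspace for the region of $x_t$. Define the block matrix $\Lambda(X)=[X_{ij}U_i^\top U_j]_{i,j}$.

This is a compression of $X\otimes I_D$. So $\Lambda$ preserves the semidefinite order and the identity. It also ignores the entries of $X$ that are not co-observed, which gives $\|\Lambda(A^{(t)}_{S_t}-K_{S_t})\|\le2T\alpha\le\sigma^2/T$.

By (5), $\sigma^2I+A^{(t)}_{S_t}\succeq(\sigma^2+v)e_te_t^\top$. Applying $\Lambda$ shows that the $t$-th successive block Schur complement of $\sigma^2(1+1/T)I+\Lambda(K_S)$ is at least $(\sigma^2+v)I_s$. Taking determinants and using interlacing,
$$sT\log(1+v/\sigma^2)\le s+\log\det\bigl(I+\sigma^{-2}\Lambda(K_S)\bigr)\le s+2D\rho_T .$$

*The regret.* The two bounds give $v\le\bar v:=\sigma^2(e^{(1+2\Gamma)/T}-1)$. Note that $\bar v\ge\sigma^2/T$, and that $\sigma^2\|c_x\|^2\le\bar v$ by (4). The error in $\hat\mu$ thus changes $\hat f(x)$ by at most $\alpha(1+\sqrt T\|c_x\|)\le\sqrt{\bar v}$.

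Under Assumption 1, the rest of $\hat f(x)-f(x)$ is a centered Gaussian with variance at most $\bar v$, by (4). In the bounded-norm setting it is such a Gaussian plus a bias, and the bias is at most $\sqrt{\bar v}$ by (4) and Cauchy–Schwarz. In both cases, with probability at least $1-\delta/2$,
$$\max_x|\hat f(x)-f(x)|\le\Bigl(2+\sqrt{2\log(4M/\delta)}\Bigr)\sqrt{\bar v}.$$
The regret is at most twice this quantity. ∎

## Appendix C. Proof of Theorem 5

We use the standard bound for a uniform unit vector $u\in\mathbb R^D$:
$$\Pr[\langle h,u\rangle\ge s]\le\exp\bigl(-Ds^2/(2\|h\|^2)\bigr),\qquad s>0.\tag{6}$$

### C.1 The Hard Priors

By Lemma 2, choose $n\times n$ matrices $A,B$ with $\operatorname{rank}A=r$, and choose $\eta\in(0,\frac12)$, so that
$$\theta:=\frac{\tau(r/n+\eta)}{1-2\eta}<1\qquad\text{and}\qquad\log\frac1\theta>\log\frac\iota\tau-\epsilon .$$
Define
$$I_n=\int_0^1\bigl[(1-\nu)^{\theta n}-e^{-n\nu}\bigr]_+\frac{d\nu}{\nu}.$$
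Substituting $y=n\nu$ and applying Fatou's lemma gives
$$\liminf_{n\to\infty}I_n\ge\int_0^\infty(e^{-\theta y}-e^{-y})\,\frac{dy}y=\log\frac1\theta.$$
Replacing $A$ and $B$ by direct sums of copies increases $n$ and preserves $\theta$. We may thus assume $I_n>\log(\iota/\tau)-\epsilon$.

These choices are now fixed. Set
$$\gamma=\frac{\eta^2\lambda_{\min}(B)}{20},\qquad p=\Bigl\lfloor\frac d{r+\eta n}\Bigr\rfloor,\qquad m=p^{\lceil32/(\eta\gamma^2)\rceil},\qquad b=\lceil(1-\eta)p\rceil .$$
All limits below are as $d\to\infty$ and are uniform over learners. "With high probability" means with probability $1-o(1)$.

The domain is $[n]\times[m]$, so $M=nm$ is polynomial in $d$. *Block* $i$ is $\{i\}\times[m]$, and it lies in the region that labels index $i$.

Let $u_{ij}$ be uniform unit vectors in $\mathbb R^p$. Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor\eta p\rfloor$. Let $G_1,G_2$ be $n\times p$ standard Gaussian matrices. Take all of these independent, and put
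$$F=A^{1/2}G_1(I-\Pi)+B^{1/2}G_2\Pi,\qquad f(i,j)=\langle F_i,u_{ij}\rangle,$$
where $F_i$ is row $i$ of $F$.

Given $(u,\Pi)$, the function $f$ is a centered GP of rank at most $rp+\eta np\le d$. Also
$$\operatorname{Cov}(F_i,F_l\mid\Pi)=A_{il}(I-\Pi)+B_{il}\Pi ,$$
which equals $A_{il}I$ whenever $i$ and $l$ are co-observed. So $f$ has unit variances, and its marginal on each $\mathcal X_q$ does not depend on $\Pi$.

It suffices to bound the regret averaged over $(u,\Pi)$. Give the learner $u$ and exact evaluations. It can then compute the marginals and simulate both the training data and the noise. Count the recommendation as one more evaluation, and discard repeated evaluations.

Call a block *opened* once it has received $b$ evaluations. For large $d$, at most $(T+1)/b\le\theta n$ blocks are opened.

### C.2 High Inputs

Fix $\nu\in(0,1)$. Define $L$ by $m\bar\Phi(L)=\nu$, where $\bar\Phi$ is the standard Gaussian tail. Then $L^2\sim2\log m$. Call an input *high* if its value is at least $L$, and let $\mathcal B_i$ be the event that block $i$ contains a high input.

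Given $F$, the values of $f$ are independent. Each input of block $i$ is high with probability
$$\pi_i=\Pr_g\bigl[g_1\ge L\|g\|/\|F_i\|\bigr],\qquad g\sim\mathcal N(0,I_p).$$
Both $g$ and $F_i$ are standard Gaussian vectors. Their norms lie in $\sqrt p\,(1\pm p^{-1/4})$ except with probability $e^{-\Omega(\sqrt p)}=o(1/m)$. Since $L^2p^{-1/4}\to0$, it follows that $m\pi_i\to\nu$ in probability. Hence
$$\Pr[\max f<L]\to e^{-n\nu}.\tag{7}$$

### C.3 What the First Evaluations of a Block Reveal

Fix a block $i$ and write $u_j=u_{ij}$. Let $j_1,\dots,j_b$ be the first $b$ indices evaluated in this block. If the learner stops earlier, continue with the smallest unused indices.

Let $\mathcal G_0$ be generated by all the vectors $u$, the learner's random seed, the rows $F_l$ with $l\ne i$, and $FF^\top$. Let $\mathcal G_t$ also include $f(i,j_1),\dots,f(i,j_t)$. All values outside block $i$ are $\mathcal G_0$-measurable, so $j_{t+1}$ is $\mathcal G_t$-measurable.

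**Lemma 9.** *With high probability, none of the inputs $(i,j_1),\dots,(i,j_b)$ is high. Moreover, uniformly over events $\mathcal A\in\mathcal G_b$,*
$$\Pr[\mathcal A\cap\mathcal B_i]\le\nu\Pr[\mathcal A]+o(1).$$

**Proof.** *Step 1: the posterior.* Let $W_t$ be the span of the other rows of $F$ and of $u_{j_1},\dots,u_{j_t}$. For large $d$, almost surely $\dim W_t=n-1+t$, and $\dim W_t^\perp\ge\eta p/2$.

Let $h_t$ be the projection of $F_i$ onto $W_t$. It is $\mathcal G_t$-measurable. Write $h_{t+1}=h_t+z_{t+1}e_{t+1}$, where $e_{t+1}$ is the normalized projection of $u_{j_{t+1}}$ onto $W_t^\perp$. The vector $e_{t+1}$ is also $\mathcal G_t$-measurable.

The law of $F$ is invariant under right multiplication by orthogonal matrices. So given $\mathcal G_0$, the vector $F_i-h_0$ is uniform on a sphere of known radius in $W_0^\perp$. Each evaluation reveals one coordinate, along a direction that is already determined. By induction, given $\mathcal G_t$, the vector $F_i-h_t$ is uniform on a sphere of known radius in $W_t^\perp$.

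It follows that, given $\mathcal G_0$, the sequence $(z_1,\dots,z_b)$ is distributed as the first $b$ coordinates of a uniform point on the sphere of radius $\|F_i-h_0\|$ in $\mathbb R^{p-n+1}$.

With high probability,
$$FF^\top\succeq B^{1/2}G_2\Pi G_2^\top B^{1/2}\succeq\tfrac12\eta p\,\lambda_{\min}(B)I .$$
This gives $\|F_i-h_0\|^2\ge\frac12\eta p\,\lambda_{\min}(B)$. The ratio $\|F_i-h_b\|^2/\|F_i-h_0\|^2$ tends to $\eta$ in probability. So with high probability $\|F_i-h_b\|^2\ge5\gamma p$, while $\|F_i\|^2\le(1+\gamma)p$.

Call time $t$ *regular* if $\|F_i\|^2\le2p$ and $\|h_t\|^2\le(1-4\gamma)p$. This is a $\mathcal G_t$-measurable event. With high probability all times $t\le b$ are regular. By (6), with high probability all $|z_t|\le p^{1/4}$.

Call $j$ *exposed at time $t$* if $\langle h_t,u_j\rangle\ge(1-\gamma)L$. Let $P_t(j)=\Pr[f(i,j)\ge L\mid\mathcal G_t]$. If $t$ is regular and $j$ is not exposed at time $t$, then (6) gives, for large $d$,
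$$P_t(j)\le\exp(-\eta\gamma^2L^2/8)\le p^{-4}.\tag{8}$$

*Step 2: counts that hold for every sequence of evaluations.* For $t<b$, define the $\mathcal G_t$-measurable set
$$J_t=\bigl\{j:\ \langle h_t,u_j\rangle+p^{1/4}|\langle e_{t+1},u_j\rangle|\ge(1-\gamma)L\bigr\}.$$
If $|z_{t+1}|\le p^{1/4}$, it contains every index exposed at time $t+1$. We claim that with high probability:

- (i) no index is exposed at time $0$;
- (ii) $|J_t|\le p^2$ for every $t<b$;
- (iii) the sum of $P_b(j)$ over the indices not exposed at time $b$ is at most $m\pi_i+1/p$.

By Step 1, it suffices to bound failures at regular times. If $\|h\|^2\le(1-3\gamma)p$ and $u$ is an independent uniform unit vector, (6) gives
$$\Pr[\langle h,u\rangle\ge(1-\gamma)L]\le e^{-(1+\gamma)L^2/2}=o(1/m).\tag{9}$$
Since $h_0$ depends only on $F$, a union bound proves (i).

For (ii) and (iii), condition on $F$, where we may assume $m\pi_i\le2$. Fix a deterministic sequence $j_1,\dots,j_b$ and condition on its vectors. Define $W_t$, $h_t$, $e_{t+1}$ and $J_t$ from this sequence by the formulas above. The remaining vectors $u_j$ are independent and uniform.

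At a regular time and for large $d$, both vectors $h_t\pm p^{1/4}e_{t+1}$ have squared norm at most $(1-3\gamma)p$. By (9), the number of remaining indices in $J_t$ is binomial with mean at most $1$. It exceeds $p^2/2$ with probability at most $e^{-p^2/2}$. The sequence itself adds at most $p$ indices.

Next, let $Y$ be uniform on the sphere of radius $\|F_i-h_b\|$ in $W_b^\perp$, and put $\psi(u)=\Pr_Y[\langle h_b+Y,u\rangle\ge L]$. For the sequence that the learner actually chooses, $P_b(j)=\psi(u_j)$. Because $\|h_b+Y\|=\|F_i\|$, the mean of $\psi$ at a uniform unit vector is exactly $\pi_i$.

Unexposed indices in the sequence have $\psi(u_j)=0$. If time $b$ is regular, the remaining terms of the sum in (iii) are independent and lie in $[0,p^{-4}]$, as in (8). Their total mean is at most $m\pi_i\le2$. By Bernstein's inequality, the sum exceeds $m\pi_i+1/p$ with probability at most $e^{-p^2/5}$.

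There are at most $m^b=e^{O(p\log p)}$ sequences. A union bound over sequences and times proves (ii) and (iii) for all of them at once, including the one chosen adaptively.

*Step 3: high inputs stay unexposed.* Let $\mathcal D$ be the event that some high input of block $i$ is exposed at some time $t\le b$.

Suppose that $\mathcal D$ occurs together with the high-probability events of Steps 1 and 2. Take a high index $j$ and let $t+1\ge1$ be its first exposure time. Then $t$ is regular, $|J_t|\le p^2$, $j\in J_t$, and $j$ is not exposed at time $t$. These four conditions are $\mathcal G_t$-measurable, so (8) gives
$$\Pr[\mathcal D]\le o(1)+b\cdot p^2\cdot p^{-4}=o(1).$$

An evaluated input satisfies $f(i,j_t)=\langle h_t,u_{j_t}\rangle$, so it is exposed if it is high. This proves the first claim.

Outside $\mathcal D$, the event $\mathcal B_i$ requires a high input that is not exposed at time $b$. By (iii),
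$$\Pr[\mathcal A\cap\mathcal B_i]\le\Pr[\mathcal D]+\mathbb E\Bigl[\mathbf 1_{\mathcal A}\min\Bigl\{1,\sum_{j\text{ not exposed at }b}P_b(j)\Bigr\}\Bigr]\le\nu\Pr[\mathcal A]+o(1).\qquad∎$$

### C.4 Bounding the Regret

Let $\mathcal A_l$ be the event that none of the first $l$ opened blocks contains a high input. If fewer than $l$ blocks are opened, the condition refers to all opened blocks.

The intersection of $\mathcal A_{l-1}$ with the event that block $i$ is the $l$-th to be opened belongs to the field $\mathcal G_b$ of block $i$. Applying Lemma 9 and summing over the $n$ blocks gives
$$\Pr[\mathcal A_l]\ge(1-\nu)\Pr[\mathcal A_{l-1}]-o(1).$$
At most $\theta n$ blocks are opened. By the first claim of Lemma 9, with high probability no high input is evaluated in an unopened block. Therefore
$$\Pr[f(\hat x)<L]\ge(1-\nu)^{\theta n}-o(1).\tag{10}$$

The expected regret is
$$\mathbb ER_T=\int_{\mathbb R}\bigl(\Pr[f(\hat x)<L]-\Pr[\max f<L]\bigr)\,dL,$$
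and the integrand is nonnegative. Substitute $\nu=m\bar\Phi(L)$ and keep only $\nu\in(0,1)$. For each fixed $\nu$, $|d\nu/dL|\sim\nu\sqrt{2\log m}$. By (7), (10) and Fatou's lemma, every sequence of learners satisfies
$$\liminf_{d\to\infty}\sqrt{2\log m}\;\mathbb ER_T\ge I_n>\log(\iota/\tau)-\epsilon .$$
Since $M\ge m$, the theorem follows. ∎

## Appendix D. Proofs of Theorem 7 and Proposition 8

**Proof of Theorem 7.** Take $A,B$ from Lemma 2 with $r=\operatorname{rank}A$ and $n/r>\iota/2$. The domain consists of $p=1+\lfloor(d-n)/r\rfloor$ copies of their labelled index set. For large $d$, its size $M=np$ satisfies $\max\{12,\iota d/2\}\le M\le\iota d$.

Let $K^{(j)}$ be block diagonal, equal to $B$ on copy $j$ and to $A$ on all other copies. Each $K^{(j)}$ has rank at most $d$. With $\mu=0$, all of them generate the same law of training data.

Put $\Delta=\sigma\sqrt{M/(12T)}$ and assume $T\ge M/\lambda_{\min}(B)$. If $x$ lies in copy $j$, the function $\Delta\mathbf 1_x$ has norm at most $\Delta/\sqrt{\lambda_{\min}(B)}\le1$ under $K^{(j)}$. Every such spike is therefore an admissible test function.

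We finish with the usual change of measure for bandits (Auer et al., 2002). Under $f=0$, some input $x$ is evaluated at most $3T/M$ times in expectation and is recommended with probability at most $3/M\le1/4$. The KL divergence from the run under $f=0$ to the run under $f=\Delta\mathbf 1_x$ is at most $3T\Delta^2/(2M\sigma^2)=1/8$.

By Pinsker's inequality, under $\Delta\mathbf 1_x$ the learner recommends $x$ with probability at most $1/2$. Otherwise its regret is $\Delta\ge\frac15\sigma\sqrt{\iota d/T}$. ∎

**Proof of Proposition 8.** The theorem of Alon and Szegedy (1999) implies the following. For every $C'$ there is a $w$ such that, for all large $p$, there are at least $p^{C'}$ unit vectors in $\mathbb R^p$ among which any $w+1$ contain an orthogonal pair.

Take $p=\lfloor\sqrt d\rfloor$ and $C'=2C+1$, and keep $M=d^C$ of these vectors, denoted $a_x$. Each $x$ is its own region. The datasets are the maximal sets of mutually orthogonal vectors. This gives the first property.

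Let $f(x)=a_x^\top Gu_x$, where $G$ is a $p\times p$ standard Gaussian matrix and the $u_x$ are independent uniform unit vectors. Given $u$, this is a GP with kernel $\langle a_x,a_y\rangle\langle u_x,u_y\rangle$, of rank at most $p^2\le d$. The kernel is the identity on every dataset, so the training data are independent of $u$. We average over $u$.

Write $f(x)=s_x\zeta_x$ with $s_x=\|G^\top a_x\|/\sqrt p$. The $\zeta_x$ are independent of each other and of $G$. Each is distributed as $\sqrt p$ times a coordinate of a uniform unit vector, so it is sub-Gaussian with variance proxy $1$.

Gaussian concentration gives $\mathbb E\max_x(s_x-1)^2=O(\log M/p)$. By Cauchy–Schwarz, $\mathbb E\max_x|f(x)-\zeta_x|=o(1)$. Multiplying the $\zeta_x$ by independent factors with the law of $s_x$ produces independent standard Gaussians. The same estimate therefore gives $\mathbb E\max_x\zeta_x\sim\sqrt{2\log M}$.

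Even a learner who is given $G$ meets a fresh independent $\zeta_x$ at each new input. Counting the recommendation, $\mathbb E\zeta_{\hat x}\le\sqrt{2\log(T+1)}$. For $T\le\sqrt M$ and large $d$,
$$\mathbb ER_T\ge\bigl(\sqrt2-1-o(1)\bigr)\sqrt{\log M}\ge\tfrac13\sqrt{\log M}.\qquad∎$$
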